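# Superlinearly convergent strategies for the generalized gradient method with unit retard in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized gradient method with retards solves a symmetric positive definite system $Ax=b$ with inverse steplengths that are Rayleigh quotients computed at most $m$ iterations earlier. The known superlinear convergence results for this family require $m$ to grow with the number $d$ of distinct eigenvalues of $A$. We show that the family itself has no such limitation. For every $A$ and every starting point, Cauchy and minimal gradient steplengths can be arranged, with retard at most one, so that the gradients satisfy $\|g_k\|\le Ce^{-ck^2}\|g_0\|$, with constants depending only on $A$. The same order is attainable near a nondegenerate minimizer of a function with Lipschitz Hessian. The order $k^2$ is optimal among strategies that, at each iteration, either repeat the last steplength or compute a new one at the current point: if $d>2m+2$, then from almost every starting point none of them is faster than $e^{-Ck^2}$. The results assume exact arithmetic, and the strategies we construct use the spectral data of the problem.

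**Key words.** gradient method with retards, Rayleigh quotient, superlinear convergence, cyclic steepest descent, minimal gradient step

**AMS subject classifications.** 65F10, 65K05, 90C20

## 1. Introduction

Let $A$ be a real symmetric positive definite (SPD) matrix of order $n$, with distinct eigenvalues $\sigma_1<\dots<\sigma_d$. To minimize $f(x)=\frac12x^tAx-b^tx$, Friedlander, Martínez, Molina, and Raydan [8] introduced the iterations

$$x_{k+1}=x_k-\frac1{\alpha_k}g_k,\qquad \alpha_k=\frac{g_{\nu(k)}^tA^{\rho(k)-2}g_{\nu(k)}}{g_{\nu(k)}^tA^{\rho(k)-3}g_{\nu(k)}}. \tag{1.1}$$

Here $g_k=Ax_k-b$, $\max\{0,k-m\}\le\nu(k)\le k$, and $\rho(k)$ belongs to a finite set $Q$ of exponents. The exponent $3$ gives the Cauchy steplength and the exponent $4$ gives the minimal gradient steplength. With $\nu(k)=k-1$ they give the two methods of Barzilai and Borwein [2]. If some $g_k$ vanishes, all later gradients are taken to be zero.

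We call a sequence $(\nu(k),\rho(k))$ a *strategy*. It is *repeating* if, for each $k$, either $\nu(k)=k$ or $(\nu(k),\rho(k))=(\nu(k-1),\rho(k-1))$. Repeating strategies include cyclic steepest descent, the alternate step method [3, 15], and alternate minimization [6]. They also include all rules that keep a steplength, at most $m+1$ times, while some test is satisfied. The study of such rules was suggested at the end of [8].

Extending Raydan's argument [14], the authors of [8] proved that every strategy converges, and Dai [3] later obtained R-linear convergence. It remained to find out how good a strategy can be. In [8] this question is approached through a conditional superlinear result, which assumes that the normalized steps converge, and through a comparison with an ideal iteration in which the $\alpha_k$ are the eigenvalues.

Later work points to a barrier in the dimension. The Barzilai–Borwein and alternate minimization methods converge superlinearly in the plane [2, 6], apart from exceptional starting points for the former. From a simplified model, Dai and Fletcher [4] predicted that cyclic steepest descent with cycles of length $m+1$ is superlinear for $d<2m+2$ and linear for larger $d$. Gu [9] recently proved the first half of this prediction, with a doubly exponential rate from almost every starting point; there are exceptional points [12]. Li, Jiang, and Hong [11] showed that the Barzilai–Borwein method is only linear on an open set of problems in each dimension $n\ge4$. Methods based on Ritz values [7] lie outside (1.1), and the superlinear results for them in [10] also need the memory or the number of repetitions to grow with $d$.

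We prove that the barrier disappears when the strategy is adapted to the problem, and we find the rate that replaces it.

* For every $A$ and every $x_0$, some repeating strategy with $m=1$ and $Q=\{3,4\}$ gives $\|g_k\|\le Ce^{-ck^2}\|g_0\|$ (Theorem 3.2). A local version holds for nonquadratic functions with Lipschitz Hessian (Theorem 3.3).
* If $d>2m+2$, then for almost every $x_0$ all repeating strategies satisfy $\|g_k\|\ge c(x_0)e^{-Ck^2}$ (Theorem 4.3).

Thus, for $m\ge1$, $Q\supset\{3,4\}$, and $d>2m+2$, the best repeating strategy needs $\Theta(\sqrt{\log(1/\varepsilon)})$ iterations to reach accuracy $\varepsilon$ from almost every starting point.

Two exponents are necessary in the first statement. If $Q=\{3\}$ and $g_0$ is the sum of unit eigenvectors for $\sigma_1$ and $\sigma_d$, then $\alpha_k=(\sigma_1+\sigma_d)/2$ for all $k$, whatever the retards. The same happens for any other single exponent after rescaling the two eigenvectors.

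The construction exploits the zigzag that makes steepest descent slow. Under Cauchy steps the gradient approaches the two extreme eigenspaces, and $\alpha_k$ tends to alternate between two values [1]. If one of these values is within $e^{-T}$ of an interior eigenvalue, then $T$ more periods reduce the corresponding component by about $e^{-T^2}$. The difficulty is to tune the zigzag to this accuracy in $O(T)$ iterations with only discrete choices. We do so by amplifying the small interior components to a chosen level $y$ and then letting them decay. This displaces the zigzag by an amount comparable to $y$, always in the same direction, so that each bounded block of iterations removes a fixed fraction of the tuning error.

Section 2 develops this mechanism. Section 3 contains the convergence theorems, and section 4 the lower bound. Section 5 discusses the scope of the results.

## 2. Steering the Rayleigh quotient

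Throughout sections 2 and 3, the positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $A$ and on constants already fixed. We use three maps $g\mapsto(I-A/\alpha)^jg$, which we call *letters*:

$$\mathsf S:\ \alpha=\frac{g^tAg}{g^tg},\ j=1;\qquad \mathsf M:\ \alpha=\frac{g^tA^2g}{g^tAg},\ j=1;\qquad \mathsf D:\ \alpha=\frac{g^tAg}{g^tg},\ j=2.$$

A *word* is a finite sequence of letters, applied from left to right. Any concatenation of words is a repeating strategy with $m=1$ and $Q=\{3,4\}$.

Each letter, extended by $0\mapsto0$, is homogeneous of degree one and smooth away from the origin. Hence it is globally Lipschitz. We fix a common Lipschitz constant $\Lambda\ge(\sigma_d/\sigma_1)^2$. If $P_i$ is the spectral projector for $\sigma_i$, a letter multiplies $\|P_ig\|$ by at most $\Lambda$.

### 2.1. Coordinates

Let $d\ge2$, define the *weights* $p_i=\|P_ig\|^2/\|g\|^2$, and suppose that $p_1p_d>0$. This condition is preserved by all letters. In this section $i$ runs over the interior indices $1<i<d$. The *state* $(u,z)$ and the function $F$ are given by

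$$u=\log\frac{p_d}{p_1},\qquad z_i=\frac{p_i}{\sqrt{p_1p_d}},\qquad F=\frac1{\sqrt{p_1p_d}}=2\cosh\frac u2+|z|,$$

where $|z|=\sum z_i$. We also put

$$\theta=\log\frac{\sigma_d}{\sigma_1},\qquad t_i=\frac{\sigma_i-\sigma_1}{\sigma_d-\sigma_1},\qquad r_i=\frac{\sigma_i}{\sqrt{\sigma_1\sigma_d}},\qquad \varphi_i(v)=t_ie^{-v/2}-(1-t_i)e^{v/2}.$$

The function $\varphi_i$ is decreasing, vanishes at $\tau_i=\log(t_i/(1-t_i))$, and satisfies $\varphi_i(v)^2\le e^{|v|}$.

We represent $\alpha\in(\sigma_1,\sigma_d)$ by $v=\log((\alpha-\sigma_1)/(\sigma_d-\alpha))$, so that $\alpha=\sigma_i$ corresponds to $v=\tau_i$. Up to normalization, a gradient step multiplies each weight by the squared distance from its eigenvalue to $\alpha$. Therefore it acts by

$$u'=u-2v,\qquad z_i'=\varphi_i(v)^2z_i. \tag{2.1}$$

Define

$$H(u,z)=\log\frac XY,\qquad X=e^{u/2}+\sum t_iz_i,\qquad Y=e^{-u/2}+\sum(1-t_i)z_i.$$

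The Cauchy step has $v=H(u,z)$. The minimal gradient step is the Cauchy step for the weights multiplied by their eigenvalues, so it has $v=H(u+\theta,(r_iz_i)_i)$. Directly from the definition,

$$H(u,0)=u,\qquad \frac{\partial H}{\partial z_i}(u,0)=\varphi_i(u),\qquad |H(u,z)-u|\le e^{|u|/2}|z|. \tag{2.2}$$

The letters are smooth maps of the state. They preserve the line $z=0$ and act on it by

$$\mathsf S:\ u\mapsto-u,\qquad \mathsf M:\ u\mapsto-u-2\theta,\qquad \mathsf D:\ u\mapsto-3u. \tag{2.3}$$

In particular, $\mathsf{MS}$ adds $2\theta$ to $u$ and $\mathsf{SM}$ subtracts $2\theta$. These are the familiar two-dimensional recurrences; see [1, 3, 6].

**Lemma 2.1.** (a) *The letter $\mathsf S$ decreases $F$ by at least $c|z|$.*

(b) *There is a constant $F_0$ such that, from any state, some word in $\mathsf S,\mathsf M$ of length $O(\log F)$ leads to $F\le F_0$.*

*Proof.* Put $\zeta=\sum t_i(1-t_i)z_i\ge c|z|$. We have $F=X+Y$, and (2.1) gives

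$$F'=e^{-v}X+e^vY-(2+2\cosh v)\zeta.$$

For the letter $\mathsf S$ we have $e^v=X/Y$, and so

$$F-F'=\frac{F^2}{XY}\,\zeta\ \ge\ \max\Big\{4,\frac F{\min(X,Y)}\Big\}\,\zeta. \tag{2.4}$$

This proves (a).

For (b), fix a small $\eta>0$. If $|z|\ge\eta e^{-|u|/2}$, then $\min(X,Y)\le(1+1/\eta)|z|$. By (2.4), $\mathsf S$ then multiplies $F$ by at most $1-c\eta$.

Suppose instead that $|z|<\eta e^{-|u|/2}$ and that $F$ is large, so that $|u|$ is large. If $u<0$, then (2.1) and (2.2) show that $\mathsf M$ gives $u'=|u|-2\theta+O(\eta)$ and $|z'|\le C\eta e^{|u|/2}$. Hence

$$F'\le(e^{-\theta}+C\eta)F+C\le e^{-\theta/2}F,$$

provided that $\eta$ is small and $F>F_0$ with $F_0$ large. If $u>0$, then $\mathsf S$ makes $u$ negative without increasing $F$. Thus at most two letters either achieve $F\le F_0$ or reduce $F$ by a fixed factor. ∎

### 2.2. Excursions

For the rest of this section $d\ge3$. Fix $U\ge2$ with $2\cosh(U/2)\ge F_0$. Fix an integer $N$ so large that $\bar u=2N\theta$ satisfies $\bar u-\theta-2\ge\max|\tau_i|$ and

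$$\varphi_i(v)^2\ge\max\{2,\,ce^{|v|}\}\qquad\text{for all }i\text{ and all }|v|\ge\bar u-2. \tag{2.5}$$

Consider a word in $\mathsf S,\mathsf M$ applied to $(u,z)$, with its letters numbered from $0$. Let $(u_l,z^{(l)})$ be the state before letter $l$, and let $v_l$ be the value of $v$ used by that letter. Let $u_l^0,v_l^0$ be the same quantities for the initial state $(u,0)$. Put $a_l=u_l$ if letter $l$ is $\mathsf S$, and $a_l=u_l+\theta$ if it is $\mathsf M$. With $h_l=v_l-a_l$ and $\delta_l=(-1)^l(u_l^0-u_l)$, equation (2.1) gives

$$\delta_0=0,\qquad\delta_{l+1}=\delta_l-2(-1)^lh_l,\qquad v_l=v_l^0-(-1)^l\delta_l+h_l. \tag{2.6}$$

The next lemma amplifies the interior components quickly and to a prescribed level.

**Lemma 2.2.** *There is $y_1\in(0,1)$ with the following property. If $\bar u-1\le u\le\bar u+U+1$ and $0<|z|\le y\le y_1$, then some word in $\mathsf S,\mathsf M$ of length $O\big(1+\sqrt{\log(y/|z|)}\big)$ leads to a state with*

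$$u-Cy\le u'\le u,\qquad y\le|z'|\le Cy.$$

*Proof.* We use a word $(\mathsf{MS})^J(\mathsf{SM})^J(\mathsf{SS})^I$. It fixes $(u,0)$, and $(-1)^lv_l^0\ge u$ for every $l$. Put

$$E_J=\sum_{l<4J}(|v_l^0|+1)=2\sum_{j=1}^{2J}(u+j\theta+1).$$

Let $J\ge0$ be the largest integer with $|z|e^{E_J}\le y$. Then $J=O(\sqrt{\log(y/|z|)})$. In the last block, we apply pairs $\mathsf{SS}$ as long as the current value of $|z|$ is less than $y$.

We show by induction on $l$ that $|\delta_l|+|h_l|\le Cy\le1$, with $C$ independent of $l$. Suppose this holds before letter $l$. By (2.5) and (2.6), each earlier letter $j$ has multiplied $|z|$ by a factor between $\max\{2,ce^{|v_j^0|}\}$ and $e^{|v_j^0|+1}$. Also $|\delta_l|\le2$, so (2.2) gives $|h_j|\le Ce^{|v_j^0|}|z^{(j)}|$ for all $j\le l$.

For $j<4J$, the choice of $J$ bounds the last quantity by $Cye^{-(4J-1-j)}$. In the last block, $|v_j^0|$ is bounded, $|z^{(j)}|\le Cy$, and $|z^{(j)}|$ at least doubles at each letter. Hence $\sum_{j\le l}|h_j|\le Cy$. By (2.6), this closes the induction if $y_1$ is small.

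Since $E_{J+1}-E_J=O(J+1)$, we have

$$|z^{(4J)}|\ge c^Je^{E_J}|z|\ge ye^{-O(J+1)}.$$

Thus $I=O(J+1)$, and the word ends with $y\le|z'|\le Cy$.

Finally, $e^{v_l}$ is a weighted mean of $e^{a_l}$ and the numbers $e^{\tau_i}$, while $(-1)^la_l\ge\bar u-2\ge\max|\tau_i|$. Hence $(-1)^lh_l\le0$, and $\delta_l$ is nondecreasing. The word has even length, so $u-u'$ is the final value of $\delta_l$, which lies in $[0,Cy]$. ∎

For $L\ge1$, consider the word $\mathsf R_L=(\mathsf{SM})^N(\mathsf{SS})^L$. It maps $(u+\bar u,z)$ to a state

$$u'=u-\sum_iK_i^L(u)z_i+O_L(|z|^2),\qquad z_i'=B_i^L(u)z_i+O_L(|z|^2), \tag{2.7}$$

uniformly for bounded $u$, with smooth coefficients $K_i^L$ and $B_i^L\ge0$. The individual letters displace $u$ in both directions. The total displacement, however, has the same sign for every spectrum.

**Lemma 2.3.** *$K_i^L(u)\ge2$ for all interior $i$, all $L\ge1$, and all $u\ge0$.*

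*Proof.* We fix $i$ and omit it from the notation. Along $\mathsf R_L$ we have $v_l^0=(-1)^ls_l$, where $s_l=u+\max\{2N-l,0\}\theta\ge0$. The letters $\mathsf M$ are those with $l$ odd and $l<2N$. Put $\varrho_l=r$ for these letters and $\varrho_l=1$ for the others. By (2.1), (2.2), and (2.6),

$$K^L=\sum_{l=0}^{2N+2L-1}k_l,\qquad k_l=-2(-1)^l\varrho_l\,\varphi(v_l^0)Z_l,\qquad Z_l=\prod_{j<l}\varphi(v_j^0)^2, \tag{2.8}$$

and $B^L=Z_{2N+2L}$. The choice of $N$ gives $k_0\ge2$ and $k_1\ge0$. We group the other terms in pairs.

Suppose first that $t\ge1/2$. For odd $l$ we have $0\le\varphi(-s_l)\le te^{s_l/2}$. Thus $k_l\ge0$, and

$$k_l+k_{l+1}=2\varphi(-s_l)Z_l\,\big[\varrho_l-\varphi(-s_l)\varphi(s_{l+1})\big].$$

Since $\varphi(s_{l+1})\le e^{-s_{l+1}/2}$, the product in the bracket is at most $te^{(s_l-s_{l+1})/2}$. If letter $l$ is $\mathsf S$, this equals $t<1$. If it is $\mathsf M$, this equals $te^{\theta/2}\le(\sigma_i/\sigma_d)e^{\theta/2}=r$. So the bracket is nonnegative. The last term of (2.8) has odd index and is nonnegative by itself. Hence $K^L\ge k_0$.

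Suppose now that $t<1/2$. For even $l$ we have $-e^{s_l/2}\le\varphi(s_l)<0$, and

$$k_l+k_{l+1}=-2\varphi(s_l)Z_l\,\big[1-\varrho_{l+1}\varphi(s_l)\varphi(-s_{l+1})\big].$$

The bracket is positive if $\varphi(-s_{l+1})\ge0$. Otherwise

$$0<\varphi(s_l)\varphi(-s_{l+1})\le e^{(s_l-s_{l+1})/2}\,(1-te^{s_{l+1}}).$$

If letter $l+1$ is $\mathsf S$, the right side is less than $1$. If it is $\mathsf M$, then $s_{l+1}\ge\theta$ and $re^{\theta/2}=\sigma_i/\sigma_1\le1+te^\theta$, so

$$r\,\varphi(s_l)\varphi(-s_{l+1})\le(1+te^\theta)(1-te^\theta)\le1.$$

Again all brackets are nonnegative, and $K^L\ge k_0+k_1\ge2$. ∎

An *excursion at level $y$* consists of $(\mathsf{MS})^N$, then the amplification of Lemma 2.2, and then $\mathsf R_L$. It is defined when $-y\le u\le U$ and both $y$ and $|z|/y$ are sufficiently small, provided that $z$ is nonzero after $(\mathsf{MS})^N$. After the amplification the state is $(u+\bar u-\xi,\hat z)$, where

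$$-C|z|\le\xi\le Cy,\qquad y\le|\hat z|\le Cy, \tag{2.9}$$

with $C$ independent of $L$. Writing $u^+=\max\{u,0\}$, we see from (2.7) that the excursion ends at

$$u'=u-\xi-\sum_iK_i^L(u^+)\hat z_i+O_L(y^2),\qquad z_i'=B_i^L(u^+)\hat z_i+O_L(y^2). \tag{2.10}$$

### 2.3. Tuning to an eigenvalue

We can now bring the state exponentially close to $(\tau_2,0)$, where the Cauchy quotient equals $\sigma_2$.

**Lemma 2.4.** *Let $d\ge3$, $T\ge1$, and $\Gamma\ge1$. From any state with $F\le F_0$, some word of length $O(\Gamma T)$, containing $O(1)$ letters $\mathsf D$, leads to a state in which either some weight is at most $e^{-2T^2}$, or*

$$|u-\tau_2|+|z|\le e^{-\Gamma T}.$$

*Proof.* We stop as soon as some weight is at most $e^{-2T^2}$. We may therefore assume that $|z|\ge e^{-2T^2}$ throughout. By Lemma 2.2, every excursion with a fixed $L$ then has length $O(T)$.

*Step 1. For any sufficiently small constant $\eta>0$, we can reach $-\eta\le u\le1$ and $|z|\le\eta$ with $O(T)$ letters.*

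By Lemma 2.1(a), a bounded number of letters $\mathsf S$ makes $|z|$ smaller than any prescribed constant, without increasing $F$. One more letter $\mathsf S$ sends $(u,z)$ to $(-u+O(|z|),O(|z|))$. So we can arrange that $-\eta\le u\le U$ and $|z|\le\eta$. If $u\le1$, we are done.

If $u\in[1,U]$, we make an excursion. By (2.10),

$$F'=2\cosh\frac u2-\xi\sinh\frac u2-\sum_iG_i^L\hat z_i+O_L(y^2),\qquad G_i^L=K_i^L(u)\sinh\frac u2-B_i^L(u).$$

Lemma 2.3 gives $G_i^L\ge1-B_i^L$. Moreover, $-G_i^L$ is the derivative with respect to $z_i$, at $(u+\bar u,0)$, of the value of $F$ after $\mathsf R_L$. Lemma 2.1(a) therefore gives $G_i^{L+1}\ge G_i^L+cB_i^L$.

If $B_i^l\le1/2$ for some $l\le L$, it follows that $G_i^L\ge1/2$. If not, then $G_i^L\ge G_i^1+c(L-1)/2$. Since $G_i^1$ is bounded on $[1,U]$, we can fix $L$ so that $G_i^L\ge1/2$ for all $i$ and all $u\in[1,U]$. Choosing first $y$ and then $\eta$ small, we obtain from (2.9)

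$$F'\le F+C\eta-y/2+O(y^2)\le F-y/4.$$

We then start the step again. Since $2\le F\le F_0$, only $O(1)$ repetitions can occur.

*Step 2. Estimates for small $u$.*

We have

$$\varphi_i(u)\varphi_i(-u)=1-2t_i(1-t_i)(1+\cosh u).$$

For $|u|\le3/2$ this lies in a compact subset of $(-1,1)$, because $\cosh(3/2)<3$. This is the classical stability of a nearly balanced zigzag [1, 13]. It has two consequences.

First, for $|u|\le3/2$ and small $|z|$, the word $\mathsf{SS}$ contracts $|z|$ by a fixed factor and changes $u$ by $O(|z|)$. Hence there are $\eta_1,C_1>0$ and $\gamma<1$ such that, if $|u|\le1$ and $|z|\le\eta_1$, the state after $l$ letters $\mathsf S$ satisfies

$$|u_l-(-1)^lu|\le C_1|z|,\qquad|z^{(l)}|\le C_1\gamma^l|z|. \tag{2.11}$$

Second, (2.8) shows that on $[0,3/2]$ the functions $K_i^L$ are bounded independently of $L$, and that $B_i^L\to0$ uniformly as $L\to\infty$. We choose a small $\varepsilon\le\min\{1,1/(4C_1)\}$, then a new and sufficiently large $L$, and then a small $y_0$. By (2.9), (2.10), and Lemma 2.3, every excursion with $y\le y_0$, $-y\le u\le3/2$, and $|z|\le\varepsilon y$ then satisfies

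$$y\le u-u'\le C_2y,\qquad|z'|\le\varepsilon y/2, \tag{2.12}$$

for a constant $C_2\ge1$. We decrease $y_0$ so that $y_0\le\min\{\eta_1,1/(2C_2)\}$.

*Step 3. The target.*

Choose an integer $N'\ge0$ with $\tau_2+2N'\theta>0$, and put

$$u_*=9^{-a}(\tau_2+2N'\theta).$$

We take the integer $a\ge1$ so large that $u_*\le y_0/8$ and

$$\pm(u_*+j\theta)\notin\{\tau_2,\dots,\tau_{d-1}\}\qquad\text{for }0\le j\le2N. \tag{2.13}$$

This is possible because (2.13) excludes only finitely many values of $u_*$. By (2.3), the fixed word $\mathsf D^{2a}(\mathsf{SM})^{N'}$ maps $(u_*,0)$ to $(\tau_2,0)$. Since this word is a smooth map, it suffices to reach $|u-u_*|+|z|\le ce^{-\Gamma T}$ using only $\mathsf S$ and $\mathsf M$.

*Step 4. Approach to the target.*

Apply Step 1 with $\eta\le\varepsilon y_0$. If $u<y_0/2$, make one excursion at level $y_0$. By (2.12), in either case we now have $y_0/2\le|u|\le1$ and $|z|\le\varepsilon y_0$. Put $\beta=y_0/2$. By (2.11), a bounded number of letters $\mathsf S$, of suitable parity, gives $y_0/4\le u\le5/4$ and makes $|z|$ smaller than any prescribed constant. In particular, we can arrange that

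$$u_*<u\le5/4,\qquad|z|\le\varepsilon\beta(u-u_*). \tag{2.14}$$

From now on we make excursions at the levels $y=\beta(u-u_*)$. By (2.12),

$$\tfrac12(u-u_*)\le u'-u_*\le(1-\beta)(u-u_*),\qquad|z'|\le\varepsilon\beta(u'-u_*).$$

Thus (2.14) persists, and $O(\Gamma T)$ excursions give the required accuracy.

It remains to count letters. Between two successive amplifications we apply the fixed word $\mathsf R_L(\mathsf{MS})^N$, starting within $O(u-u_*)$ of $(u_*+\bar u,0)$. Its values of $v$ are within $O(u-u_*)$ of the numbers $\pm(u_*+j\theta)$, $0\le j\le2N$. Once $u-u_*$ is below a suitable constant, (2.1) and (2.13) show that this word multiplies every $z_i$ by at least a positive constant. The next amplification then starts from $|z|\ge cy$ and has length $O(1)$. So $O(1)$ excursions have length $O(T)$, and all the others have length $O(1)$. ∎

## 3. Convergence analysis

The main estimate is uniform in the initial gradient. This uniformity allows an induction on the number of eigenvalues.

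**Lemma 3.1.** *For every SPD matrix $A$ there is a constant $C$ with the following property. For every $g\in\mathbb R^n$ and every $T\ge1$, some word $w$ of length at most $CT$, containing at most $C$ letters $\mathsf D$, satisfies*

$$\|w(g)\|\le e^{-T^2}\|g\|.$$

*Proof.* We use induction on $d$. For $d=1$ the letter $\mathsf S$ suffices. Let $d\ge2$ and $g\ne0$. The letters preserve every sum of eigenspaces, so the induction hypothesis applies to all vectors with a vanishing spectral component.

Say that a word of length $\ell$ *succeeds* if it maps $g$ to a vector $h$ such that

$$\|P_ih\|\le e^{-T^2}\Lambda^\ell\|g\|\qquad\text{for some }i\in\{1,\dots,d\}.$$

It is enough to find a successful word of length $O(T)$ with $O(1)$ letters $\mathsf D$. Indeed, let $w'$ be the word that the induction hypothesis provides for $h-P_ih$. The Lipschitz property gives

$$\|w'(h)\|\le e^{-T^2}\|h\|+\Lambda^{O(T)}\|P_ih\|\le e^{-T^2+C'T}\|g\|,$$

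and replacing $T$ by $T+C'$ proves the lemma.

We build the word in three steps and stop as soon as it succeeds. Since $\|h\|\le\Lambda^\ell\|g\|$, we may assume that all weights exceed $e^{-2T^2}$ throughout.

*Step 1. We reach $p_ip_j\ge e^{-O(T)}$ for some $i<j$.*

Let $\alpha=\sum p_l\sigma_l$ and

$$V=\sum_lp_l(\sigma_l-\alpha)^2=\sum_{i<j}p_ip_j(\sigma_i-\sigma_j)^2.$$

The letter $\mathsf S$ multiplies the squared norm by $V/\alpha^2$. If $V\le\sigma_1^2e^{-2T}$ at $\lceil T\rceil$ successive letters $\mathsf S$, the word succeeds. Otherwise we meet a pair with $p_ip_j\ge ce^{-2T}$.

*Step 2. We reach $p_1p_d\ge e^{-O(T)}$.*

Given $i<j$, let $\omega$ be the total weight of the indices outside $[i,j]$. We claim that there is $c_1>0$ such that, if $\omega\le c_1p_ip_j$, then every letter uses a value $\alpha\in(\sigma_i,\sigma_j)$, and

$$p_i'p_j'\ge c\,p_ip_j\quad\text{for }\mathsf S\text{ and }\mathsf M,\qquad p_i'p_j'\ge c\,(p_ip_j)^3\quad\text{for }\mathsf D. \tag{3.1}$$

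Indeed, $V\ge cp_ip_j$, so for small $c_1$ the Cauchy quotient satisfies

$$(\alpha-\sigma_i)(\sigma_j-\alpha)=V+\sum_lp_l(\sigma_l-\sigma_i)(\sigma_j-\sigma_l)\ge V-C\omega\ge V/2.$$

For $\mathsf S$ we have $p_l'=p_l(\sigma_l-\alpha)^2/V$, and for $\mathsf D$ we have $p_l'\ge cp_l(\sigma_l-\alpha)^4/V$. This proves the claim for these two letters. The letter $\mathsf M$ acts as $\mathsf S$ on the weights proportional to $\sigma_lp_l$, and these are within constant factors of the $p_l$. The claim follows.

Suppose now that the current vector $h$ has $p_ip_j\ge e^{-O(T)}$, with $(i,j)\ne(1,d)$. Write $h=h'+h''$, where $h'$ consists of the components with indices in $[i,j]$. Our assumption on the weights gives $\|h''\|\ge e^{-T^2}\|h\|$. The induction hypothesis provides a word $w$ of length $O(T)$, with $O(1)$ letters $\mathsf D$, such that $\|w(h')\|\le\|h''\|$. By the Lipschitz property,

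$$\|w(h)\|\le e^{O(T)}\|h''\|. \tag{3.2}$$

Apply $w$ to $h$, but interrupt it as soon as $\omega>c_1p_ip_j$. Because $w$ has only $O(1)$ letters $\mathsf D$, (3.1) shows that $p_ip_j\ge e^{-O(T)}$ still holds when we finish. If the word was interrupted, then also $\omega\ge e^{-O(T)}$. If it was not, all values of $\alpha$ were in $(\sigma_i,\sigma_j)$, so each letter multiplied the norms of the outside components by at least a positive constant. Then (3.2) again gives $\omega\ge e^{-O(T)}$.

In both cases, some index outside $[i,j]$ has weight at least $e^{-O(T)}$, and we can enlarge the interval $[i,j]$. After at most $d-2$ enlargements it is $[1,d]$.

*Step 3. We remove one component.*

Now $\log F=O(T)$. By Lemma 2.1(b), $O(T)$ further letters give $F\le F_0$.

If $d=2$, then $O(T)$ pairs $\mathsf{MS}$ give $u\ge T+C$, with $C$ as large as we wish. Apply $(\mathsf{SS})^{\lceil T\rceil}$. The first letter of each pair has $v=u$, and hence $|1-\sigma_2/\alpha|\le e^{-T}$.

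If $d\ge3$, apply Lemma 2.4 and then $(\mathsf{SS})^{\lceil T\rceil}$. The point $(\tau_2,0)$ is fixed by the smooth map $\mathsf{SS}$, so near this point each pair multiplies the distance to it by at most a constant. If $\Gamma$ is a sufficiently large constant, the first letter of each pair again has $|1-\sigma_2/\alpha|\le e^{-T}$.

In both cases, $\lceil T\rceil$ letters multiply the norm of the second spectral component by at most $e^{-T}$, and all other letters multiply it by at most $\Lambda$. So the word succeeds. ∎

**Theorem 3.2.** *For every SPD matrix $A$ there are constants $c,C>0$ such that, for every $x_0$, some repeating strategy with $m=1$ and $Q=\{3,4\}$ gives*

$$\|g_k\|\le Ce^{-ck^2}\|g_0\|\qquad\text{for all }k\ge0.$$

*At most $C\log(k+2)$ of its first $k$ iterations use a retarded steplength.*

*Proof.* In stage $j=0,1,\dots$ we apply Lemma 3.1 to the current gradient, with $T=2^j$. If the word has fewer than $2^j$ letters, we extend it to that length with letters $\mathsf M$, which do not increase the gradient norm.

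Each complete stage reduces the norm by a factor of at least $e^{4^j}$. If iteration $k$ belongs to stage $j\ge1$, then $2^j-1\le k\le C2^j$ and

$$\|g_k\|\le\Lambda^{C2^j}e^{-4^{j-1}}\|g_0\|\le Ce^{-4^j/8}\|g_0\|.$$

Stage $0$ affects only the constant. Each stage contains $O(1)$ retarded steps. ∎

The strategy does not rely on finite termination, and its rate survives nonlinear perturbations. The proof compares the iteration with that for the quadratic model, as in [5].

**Theorem 3.3.** *Let $f$ have a Lipschitz continuous Hessian near a point $x_*$ at which $\nabla f(x_*)=0$ and $\nabla^2f(x_*)$ is positive definite. In* (1.1), *put $g_k=\nabla f(x_k)$ and replace $A$ by $\nabla^2f(x_{\nu(k)})$. There are constants $c,C>0$ such that, for every $x_0$ sufficiently close to $x_*$, some repeating strategy with $m=1$ and $Q=\{3,4\}$ gives $\|x_k-x_*\|\le Ce^{-ck^2}$ for all $k$.*

*Proof.* Let $A=\nabla^2f(x_*)$; constants may now depend on $f$. Near $x_*$, the norms of $g=\nabla f(x)$ and $x-x_*$ are comparable. A letter applied to $f$ multiplies them by at most a constant. The resulting gradient differs by $O(\|g\|^2)$ from the image of $g$ under the same letter for $A$.

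By the Lipschitz property, a word $w$ of length $\ell$ applied to $f$ therefore produces a gradient within $C^\ell\|g\|^2$ of $w(g)$, provided that $C^\ell\|g\|$ is small.

Write $\|g\|=e^{-T^2}$, where $T$ is large, and take the word of Lemma 3.1. The intermediate gradients have norm at most $e^{-T^2+O(T)}\le e^{-T^2/2}$. The final gradient has norm at most $e^{-2T^2+O(T)}\le e^{-3T^2/2}$.

Repeating this, we obtain stages with $T_{j+1}^2\ge\frac32T_j^2$. An iteration $k$ in stage $j$ satisfies $k=O(T_j)$ and $\|g_k\|\le e^{-T_j^2/2}$. ∎

## 4. Optimality of the rate

We return to quadratics. Fix $d\ge2$, $m\ge0$, and a finite set $Q$ of real exponents. Constants may now depend on $A$, $m$, and $Q$. A repeating strategy is a sequence of *cycles*

$$g'=(I-A/\alpha)^jg,\qquad\alpha=\sum_l\pi_l\sigma_l,\qquad\pi_l=\frac{\sigma_l^{\rho-3}p_l}{\sum_s\sigma_s^{\rho-3}p_s},$$

with $1\le j\le m+1$ and $\rho\in Q$.

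The quotient $\alpha$ can be close to $\sigma_i$ either because $p_i$ dominates, or because the contributions of the other weights cancel. When all weights are positive, we measure the cancellation by

$$\Delta=\min_{\rho\in Q}\ \min_{1\le i\le d}\ \frac{\big|\sum_l\pi_l(\sigma_l-\sigma_i)\big|}{\sum_l\pi_l|\sigma_l-\sigma_i|}\in[0,1].$$

Let $\mu$ be the second largest weight, and let $\Pi(g)=\prod_{i=1}^d\|P_ig\|$. The next lemma shows how the threshold $2m+2$ of the simplified model [4] enters the exact iteration.

**Lemma 4.1.** *If all weights are positive, every cycle satisfies*

$$\min_i|\alpha-\sigma_i|\ge c\Delta\mu,\qquad c\mu\le\frac{\|g'\|^2}{\|g\|^2}\le C\mu,\qquad\frac{\Pi(g')}{\Pi(g)}\ge c\,\Delta^{m+1}\Big(\frac{\|g'\|}{\|g\|}\Big)^{2m+2}.$$

*Proof.* The numbers $\pi_l$ and $p_l$ are within constant factors of each other. Thus $\sum_l\pi_l|\sigma_l-\sigma_i|\ge c\mu$ for every $i$, which gives the first inequality.

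If $p_i$ is the largest weight, then $|\alpha-\sigma_i|\le C\mu$. All other weights are at most $\mu$, so $\|g'\|^2\le C\mu\|g\|^2$.

At most one eigenvalue is closer to $\alpha$ than half the smallest gap in the spectrum. Hence the norm of one of the two largest components is multiplied by at least a constant, and $\|g'\|^2\ge c\mu\|g\|^2$. For the same reason, $\prod_i|1-\sigma_i/\alpha|\ge c\Delta\mu$. Therefore $\Pi(g')/\Pi(g)\ge c(\Delta\mu)^{m+1}$, and the last inequality follows from $\mu\ge c\|g'\|^2/\|g\|^2$. ∎

We now bound the cancellation for all strategies at once. The Jacobian and the count of preimages used below are due to Gu [9, Lemma 5.1], as is the idea of combining them with volume estimates for thin bands. There they serve to prove fast convergence below the threshold. We include the short calculations.

**Lemma 4.2.** *There is a constant $K$ such that, for almost every $x_0$, there is $\delta>0$ with the following property. After any sequence of $\ell\ge0$ cycles, all weights are positive and $\Delta\ge\delta e^{-K\ell}$.*

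*Proof.* Use the coordinates $\psi_i=\log(p_i/p_1)$, $2\le i\le d$, and put $\psi_1=0$. Where $\alpha$ is not an eigenvalue, a cycle is the smooth map

$$\psi_i'=\psi_i+2j\log\Big|\frac{\sigma_i-\alpha}{\sigma_1-\alpha}\Big|.$$

Its derivative is a rank-one modification of the identity. Since $\partial\alpha/\partial\psi_i=\pi_i(\sigma_i-\alpha)$ and $\sum_{i=1}^d\pi_i(\sigma_i-\alpha)=0$, the determinant is

$$1+2j\sum_{i=1}^d\pi_i(\sigma_i-\alpha)\Big(\frac1{\alpha-\sigma_i}-\frac1{\alpha-\sigma_1}\Big)=1-2j.$$

A preimage of $\psi'$ is determined by its value of $\alpha$, which solves

$$\sum_i\sigma_i^{\rho-3}e^{\psi_i'}(\sigma_i-\alpha)^{1-2j}=0.$$

The left side is strictly increasing in each gap of the spectrum, so there are at most $d-1$ preimages. Consequently, taking the preimage of a set under a cycle multiplies its volume by at most $d-1$.

The quotient in the definition of $\Delta$ equals $1$ for $i=1$ and $i=d$. For interior $i$ it equals $|\tanh(\chi/2)|$, where

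$$\chi=\log\frac{\sum_{l>i}\pi_l(\sigma_l-\sigma_i)}{\sum_{l<i}\pi_l(\sigma_i-\sigma_l)}.$$

Adding $s$ to each of $\psi_{i+1},\dots,\psi_d$ adds $s$ to $\chi$. By Fubini's theorem, for $R\ge1$ and $0<\epsilon\le1/2$,

$$\operatorname{vol}\{\psi:\ \|\psi\|_\infty\le R,\ \Delta<\epsilon\}\le C\epsilon R^{d-2}. \tag{4.1}$$

Moreover, $\log(1/\mu)\le C+2\|\psi\|_\infty$, so the first inequality of Lemma 4.1 gives

$$\|\psi'\|_\infty\le C\big(1+\|\psi\|_\infty+\log(1/\Delta)\big). \tag{4.2}$$

Fix $R,K\ge1$ and $0<\delta\le1/2$. Call a point with $\|\psi\|_\infty\le R$ *bad* if some sequence of $\ell\ge0$ cycles leads from it to $\Delta<\delta e^{-K\ell}$. Along a shortest such sequence, all earlier values of $\Delta$ obey the opposite bound. Hence all weights remain positive, and by (4.2) the endpoint has norm at most $C^{\ell+1}(R+K+\log(1/\delta))$.

There are $((m+1)|Q|)^\ell$ sequences of $\ell$ cycles. By (4.1) and the preimage estimate, the bad points have volume at most

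$$\delta\,\big(R+K+\log(1/\delta)\big)^{d-2}\sum_{\ell\ge0}C_3^{\ell+1}e^{-K\ell},$$

where $C_3$ does not depend on $R$, $K$, or $\delta$. Fix $K$ with $e^K\ge2C_3$. For each $R$, the bound tends to zero as $\delta\to0$. This proves the assertion for almost every initial $\psi$.

Finally, outside a null set, the map $x_0\mapsto\psi$ is a smooth submersion. So preimages of null sets are null. ∎

**Theorem 4.3.** *Let $d>2m+2$. There is a constant $C=C(A,m,Q)$ such that, for almost every $x_0$, there is $c(x_0)>0$ for which every repeating strategy with retard at most $m$ and exponents in $Q$ satisfies*

$$\|g_k\|\ge c(x_0)\,e^{-Ck^2}\qquad\text{for all }k\ge0.$$

*If $d=2m+2$, the same statement holds with $k^3$ in place of $k^2$.*

*Proof.* Take $x_0$ and $\delta$ as in Lemma 4.2. A truncated cycle is again a cycle, so $g_k$ is the result of $\ell\le k$ cycles. We multiply the last inequalities of Lemma 4.1 over these cycles and obtain

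$$\frac{\Pi(g_k)}{\|g_k\|^{2m+2}}\ \ge\ \frac{\Pi(g_0)}{\|g_0\|^{2m+2}}\,(c\delta^{m+1})^\ell e^{-(m+1)K\ell^2}\ \ge\ c(x_0)e^{-Ck^2}.$$

Since $\Pi(g_k)\le\|g_k\|^d$, this proves the assertion for $d>2m+2$.

If $d=2m+2$, the left side equals $\prod_i\sqrt{p_i}\le\sqrt\mu$. So $\mu\ge c(x_0)e^{-Ck^2}$ at iteration $k$. Multiplying the inequalities $\|g'\|^2\ge c\mu\|g\|^2$ gives the second assertion. ∎

The exceptional set does not depend on the strategy. Hence the bound also covers randomized rules and rules that know the problem in advance. Combining Theorems 3.2 and 4.3 gives the exact order.

**Corollary 4.4.** *Let $m\ge1$, $\{3,4\}\subset Q$, and $d>2m+2$. Let $\mathcal E_k(x_0)$ be the least value of $\|g_k\|$ over all repeating strategies with retard at most $m$ and exponents in $Q$. There are constants $c,C>0$, depending only on $A$, $m$, and $Q$, such that for almost every $x_0$ and all sufficiently large $k$,*

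$$ck^2\le\log\frac1{\mathcal E_k(x_0)}\le Ck^2.$$

## 5. Concluding remarks

For $m\ge1$ and $Q\supset\{3,4\}$, the type of convergence of the best repeating strategy is now known from almost every starting point, except in one dimension. If $d<2m+2$, convergence is at least doubly exponential by [9]. If $d>2m+2$, the logarithm of the error has exact order $k^2$, and a larger retard within this range can change only the constant. If $d=2m+2$, our results place the order between $k^2$ and $k^3$.

The construction also gives a precise sense in which the family (1.1) can imitate the ideal iteration of [8]. With retard one, its quotients can be driven exponentially close to an eigenvalue in a linear number of iterations, and made to return there at every second step. The exception is when some spectral component has already become negligible, and then no tuning is needed.

These results describe what the family can achieve, and they do not supply a practical solver. Our choices use the eigenvalues and the spectral weights, and the constants depend on the whole spectrum. The tuning also requires increasing precision. We do not know whether a simple test on the computed quotients can attain the same order.

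Two further questions remain. The lower bound relies on the constant Jacobian of a cycle, so it does not cover strategies that are not repeating, such as the Barzilai–Borwein method. The upper bound uses two exponents, as it must in order to cover every starting point. Whether Cauchy steplengths alone, with bounded retard, can attain the order $k^2$ from almost every starting point in every dimension is not settled here.
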